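\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Cost of Aligning Optics on a Beam of\\ Unknown, Dynamic Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An X-ray optic is aligned by maximizing its transmission. On a fluctuating source, each reading is that transmission multiplied by an unknown amplitude, plus noise. We determine, up to constant factors, what can be learned from $n$ pulses and $m$ motor moves when every move has a settling time. The noise is Gaussian with known variance. The amplitude is bounded above and below, does not react to the motors, and obeys a known but arbitrary modulus of smoothness of any fixed order. We give an explicit variance per move $V$, construct a nonlinear stencil that measures transmission ratios with that variance, and prove that no adaptive strategy does better. For smooth, strongly log-concave transmissions bounded away from zero, this gives the minimax alignment error once $m$ exceeds the dimension by logarithmic factors. For a Gaussian transmission and a merely bounded amplitude, with the dimension, noise and settling time fixed, the minimax squared error is of order $1/(m\log^3(en/m))$ whenever $m$ and $n/m$ exceed constants. A fixed number of moves then suffices for arbitrarily accurate alignment, even if the amplitude has no regularity at all.
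\end{abstract}

\section{Introduction}
The lateral alignment of a compound refractive lens (CRL) is a search over four motor coordinates for the position of greatest transmission. On a steady beam the transmission is well described by a Gaussian \cite{simons}. At an X-ray free electron laser (XFEL), however, the brightness changes from pulse to pulse. A change in the reading after a move may be due to the move or to the source, and pulses are lost while the motors settle.

Formally, the reading at time $t$ and position $\bx_t\in\mathbb R^d$ is
\begin{equation}\label{model}
G_t=T(t)f(\bx_t)+\varsigma_t,
\end{equation}
where $f$ is the transmission, $T$ is the amplitude, and $\varsigma_t$ is noise of variance $\sigma^2$. Breckling et al.\ \cite{source} correct for $T$ by interleaving a finite difference stencil with readings at its center. Their analysis assumes $T\in\mathcal C^4$, and their error bound has a term proportional to the time step that does not decrease as samples are added. It leaves open how much beam time and how many moves alignment really requires, and how much regularity the amplitude must have.

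Several parts of this question have been studied. For a steady amplitude, the minimax rates of smooth, strongly convex optimization from noisy values are known \cite{pt,shamir,acpt,zhang}. Metrologists design measurement sequences that cancel polynomial drift \cite{yashchuk} and tune switching periods to a drift spectrum \cite{ossenkopf}. When the position can change freely, randomization removes the bias caused by an arbitrary disturbance \cite{granichin,acpt}; see \cite{zierahn} for common shifts in best-arm identification.

The closest results on limited movement concern finitely many positions and a bounded additive drift. The multiscale random walk of Dekel, Ding, Koren and Peres \cite{ddkp} limits the information in $m$ switches to $O(m\log^3 n)$; see also \cite{at}. Gan \cite{gan} settled the regret of adversarial bandits with switching costs using a linear filter, which reduces the variance due to drift by the square of a logarithm. The exponent three appears in the lower bounds for private continual counting of Bairaktari, Dahl and Larsen \cite{bdl} and Harrison and Leeman \cite{hl}. Their proofs detect a step hidden in bounded errors by comparing extreme values along a tree.

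In this paper we solve the minimax problem for \eqref{model}, for every modulus of smoothness of the amplitude and every settling time. The answer is governed by one explicit quantity $V$ (Definition~\ref{defV}). Provided that $T$ and $f$ are bounded above and below, $O(1)$ moves measure a transmission ratio with mean squared error $O(V)$ (Theorem~\ref{upper}), and no strategy gains more than $O(1/V)$ information per move (Theorem~\ref{lower}). Neither statement restricts the shape of $f$. For smooth, strongly log-concave $f$, the minimax alignment error then has its steady-beam form with $V/m$ in place of $\sigma^2/n$, once $m$ exceeds $d$ by logarithmic factors (Theorem~\ref{main}).

Two ideas are borrowed. Comparing extrema on alternate children of a tree, and paying for large differences with a telescoping range, is due to \cite{bdl,hl}; the clipped martingale form is that of \cite{hl}. We turn this detector into an estimator with optimal variance for every modulus. We also remove the bias that additive noise creates in a multiplicative model, which would otherwise accumulate during descent. Hiding each move at all time scales is the idea of \cite{ddkp}. We realize it with causal splines, which respect a prescribed smoothness and leave the finest scales to the noise and the settling time.

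Section~\ref{scheme} constructs the scheme and states the two bounds. Section~\ref{descent} applies them to stochastic gradient descent (SGD). Section~\ref{crl} evaluates the result for rough and smooth sources, and Section~\ref{conclusions} concludes. All proofs are in Appendix~\ref{proofs}.

\section{Constructing the Peak-Differencing Scheme}\label{scheme}
Fix a number $B\ge3$ and an integer $r\ge1$. Positive constants $c,C,C_0,\dots$ depend only on $B$ and $r$, and in Sections~\ref{descent} and \ref{crl} also on a smoothness order $\beta$. We write $\asymp$ for equality up to such constants. Positions lie in $\mathcal B_2$, where $\mathcal B_R$ is the closed ball of radius $R$ about the origin of $\mathbb R^d$. We assume $|\log f|\le B$ there. The $\varsigma_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$.

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,2^rB]$ such that $\omega(s)/s^r$ is nonincreasing. Let $\Delta_s^r$ be the $r$th forward difference with step $s$. The class $\mathcal A(\omega)$ consists of the continuous $T:\mathbb R\to(0,\infty)$ with
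\[
|\log T(t)|\le B,\qquad |\Delta_s^r\log T(t)|\le\omega(s)\qquad(t\in\mathbb R,\ s>0).
\]
The choice $\omega\equiv2^rB$ admits every sequence of pulse amplitudes in $[e^{-B},e^B]$. The choice $r=4$ covers the smooth amplitudes considered in \cite{source}. The amplitude is fixed before the experiment starts. The parameters of the model are known, but $T$ and $f$ are not.

\begin{definition}[Strategy]
Let $b\ge1$ be an integer settling time, and put $\bx_t=\mathbf 0$ for $t\le0$. At each time $t=1,\dots,n$, a strategy chooses $\bx_t$ using its earlier readings and private randomness. It receives $G_t$ if $\bx_{t-b+1}=\dots=\bx_t$. Otherwise the pulse is lost. A \emph{move} is a time with $\bx_t\ne\bx_{t-1}$, and at most $m\ge1$ moves are allowed.
\end{definition}

We write $D=n/m$ and assume $D\ge\max\{b,\sigma^2\}$. Corollary~\ref{free} treats an unrestricted number of moves.

\begin{definition}[Variance per Move]\label{defV}
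Let $w_j=5^jb$, $J=\lfloor\log_5(D/b)\rfloor$ and $k_j=J-j+1$. Set
\[
F_j=\sum_{l=1}^{k_j}\frac{l^2}{\omega(w_{j+l-1})^2},
\qquad
V=\min_{0\le j\le J}\Big\{\frac{\sigma^2}{w_j}+\frac1{F_j}\Big\}.
\]
\end{definition}

The first term is the noise left after averaging $w_j$ pulses. The sum $F_j$ is the information available on the time scales between $w_j$ and $D$. Its factor $l^2$ reflects the fact that $l$ nested scales must share a single allowance for oscillation.

\subsection{The Differencing Scheme}
We first estimate a jump in a sequence at a known index $\tau$. As in \cite{source}, a central value is compared with its two neighbors in time. Here the values are maxima over windows, and the comparison is made at every scale. The results are combined by a Huber-type estimate \cite{huber}. Let $[y]_a$ denote $y$ clipped to $[-a,a]$.

\begin{definition}[Peak Difference]\label{peak}
Let $k\in\{2r,4r,8r,\dots\}$ and $\mathcal Q=\{2r,4r,8r,\dots,k\}$. Let $(\Omega_q)_{q\in\mathcal Q}$ be positive and nondecreasing, and let $\lambda\ge1$. The input is an index $\tau\in\{1,\dots,5^k\}$ and numbers $z_i$ for $1-r\le i\le5^k+1$.

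Split $\{1,\dots,5^k\}$ repeatedly into fifths, and let $I_l$ be the resulting interval of length $5^l$ that contains $\tau$. For $q\in\mathcal Q$, take the leftmost fifth of $I_q$ that avoids $\tau$. Let $p_q$ be the polynomial of degree less than $r$ that interpolates $z$ at $r$ indices, starting at the left end of that fifth and spaced $\lfloor5^{q-1}/r\rfloor$ apart.

For each \emph{level} $l$ with $q/2\le l<q$, let $U_{l,1},\dots,U_{l,5}$ be the maxima of $z-p_q$ on the fifths of $I_l$. Let $\chi_l$ be $1$ if $\tau$ is in the second fifth, $-1$ if it is in the fourth, and $0$ otherwise. Put
\[
a_l=\Omega_q/q,\qquad A_l=2U_{l,3}-U_{l,1}-U_{l,5},\qquad Y_l=\chi_lA_l .
\]
Put $Y_0=z_{\tau+1}-p_0(\tau+1)$, where $p_0$ has degree less than $r$ and interpolates $z$ at $\tau-r,\dots,\tau-1$. The peak difference $\Psi(z)$ is the unique zero of the strictly decreasing function
\[
S(y)=\frac{Y_0-y}{\Omega_{2r}^2}+\sum_{l:\,\chi_l\ne0}\frac{[Y_l-y]_{3\lambda a_l}}{a_l^2}.
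\]
It does not depend on $z_\tau$.
\end{definition}

Now let $j$ attain the minimum in Definition~\ref{defV}. Let $k$ be the largest of $2r,4r,8r,\dots$ that is at most $k_j+2r$, and set
\begin{equation}\label{params}
w=C_0w_j,\qquad \eta=\frac{e^{B+1}\sigma}{\sqrt w},\qquad
\Omega_q=C_1\big(\omega(w_{j+q-1})+\eta q\big).
\end{equation}
Here $\lambda$, the integer $C_0$, and $C_1$ are sufficiently large constants, chosen in that order.

\begin{definition}[Peak-Differencing Ratio Estimate]\label{ratio}
Given positions $\bx,\bx'$, we estimate $v^*=\log(f(\bx')/f(\bx))$. A \emph{stencil} with trial value $v$, $|v|\le2B+1$, proceeds as follows.
\begin{enumerate}
\item Draw $\chi\in\{\pm1\}$ and $\tau\in\{1,\dots,5^k\}$ uniformly and independently. Go to $\bx$ if $\chi=1$ and to $\bx'$ otherwise, and wait $w$ pulses.
\item Take consecutive blocks of $w$ pulses, numbered $1-r,\dots,5^k+1$. Move to the other position at the start of block $\tau$. Discard that block and average the readings in each of the others.
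\item Multiply the averages at $\bx$ by $e^{v/2}$ and those at $\bx'$ by $e^{-v/2}$. Add independent Gaussian noise to bring each noise variance up to $\eta^2$. Replace values below $c_0=e^{-4B-2}$ by $c_0$, and take logarithms to obtain $z$.
\item Return $v+\chi\Psi(z)$.
\end{enumerate}
A \emph{round} of size $N$ runs $N$ stencils with the same $v$, then replaces $v$ by their average, clipped to $[-2B-1,2B+1]$.

Given an integer $K\ge1$, put $p=\lceil\sqrt K\rceil$ and start from $v=0$. Run two rounds of size one, then rounds of sizes $N_i=\max\{p,\lceil2^{i-p}K\rceil\}$ for $i=1,\dots,p$. The estimate $\hat v$ is the final value of $v$.
\end{definition}

The added noise makes the two positions statistically identical when $v=v^*$. This symmetry controls the bias.

\begin{theorem}[Error Estimate for a Transmission Ratio]\label{upper}
For every $T\in\mathcal A(\omega)$, every $f$ with $|\log f|\le B$, every pair of positions and every starting time, Definition~\ref{ratio} uses at most $CK$ moves and $CKD$ pulses, and
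\[
E\big[(\hat v-v^*)^2\big]\le\frac{CV}{K},
\qquad
\big|E[\hat v]-v^*\big|\le C\sqrt V\,e^{-c\sqrt K}.
\]
If $\sigma=0$, a single stencil is unbiased and has variance at most $CV$.
\end{theorem}

No choice of positions, timing or processing improves on $V$.

\begin{theorem}[Error Bound for Every Strategy]\label{lower}
Let $f_\theta$ be transmissions indexed by $\theta\in[-R/\sqrt p,R/\sqrt p]^p$ and continuously differentiable in $\theta$. Suppose that $|\log f_\theta|\le B$ and $\|\nabla_\theta\log f_\theta\|\le\kappa$ everywhere. Then every strategy and every estimate $\hat\theta$ satisfy
\[
\sup_\theta\ \sup_{T\in\mathcal A(\omega)}E\big[\|\hat\theta-\theta\|^2\big]
\ \ge\ c\min\Big\{R^2,\ \frac{p^2V}{m\kappa^2}\Big\}.
\]
This requires only $D\ge b$.
\end{theorem}

\section{Optimal Convergence of Amplitude-Corrected Descent}\label{descent}
Let $\beta\ge2$ be an integer and $0\le\Lambda\le2$, with $\Lambda=2$ if $\beta=2$. Let $\mathcal F(\beta,\Lambda)$ consist of the transmissions $f=e^{-\phi}$ with $\phi\in\mathcal C^\beta(\mathcal B_2)$,
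\[
|\phi|\le B,\qquad \tfrac12I\preceq\nabla^2\phi\preceq2I,\qquad \|\nabla^\beta\phi\|\le\Lambda,
\]
and $\nabla\phi(\bx^*)=\mathbf 0$ at some $\bx^*\in\mathcal B_1$. Derivatives are measured in operator norm. The class $\mathcal F(3,0)$ consists of Gaussians. The minimax alignment error is
\[
\mathcal R=\inf_{\text{strategies},\ \hat\bx}\ \sup_{f\in\mathcal F(\beta,\Lambda)}\ \sup_{T\in\mathcal A(\omega)}E\big[\|\hat\bx-\bx^*\|^2\big].
\]
Define
\begin{equation}\label{rate}
\eps=\min\Big\{1,\frac{d^2V}{m}\Big\},\qquad
\rho=\eps+\Lambda^{2/\beta}\eps^{1-1/\beta},\qquad
\delta=\min\big\{1,(\eps/\Lambda^2)^{1/(2\beta)}\big\},
\end{equation}
with $\delta=1$ if $\Lambda=0$. For $1\le p<\beta$ let $y_p=p/(\beta-1)$. Let $\mu_p$ be the extrapolation weights determined by $\sum_p\mu_p=1$ and $\sum_p\mu_py_p^i=0$ for $1\le i\le\beta-2$.

\begin{alg}[Peak-Differencing SGD]\label{sgd}
Set $K=\lceil C\log^2(em)\rceil$, $N=\lfloor cm/K\rfloor$, $i_0=Cd$ and $\bx^{(0)}=\mathbf 0$. For $i=0,\dots,2N-1$, draw a uniform unit vector $\be$. Use Definition~\ref{ratio} to obtain estimates $\hat v_p$ of $\log f(\bx^{(i)}+\delta y_p\be)-\log f(\bx^{(i)}-\delta y_p\be)$, and put
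\[
\bg_i=-d\sum_p\frac{\mu_p\hat v_p}{2\delta y_p}\,\be,\qquad
\alpha_i=\frac4{i_0+\max\{0,i-N\}}.
\]
Let $\bx^{(i+1)}$ be the projection of $\bx^{(i)}-\alpha_i\bg_i$ onto $\mathcal B_1$. Return $\bx^{(2N)}$.
\end{alg}

\begin{theorem}[The Minimax Alignment Error]\label{main}
We have $\mathcal R\ge c\rho$. If
\begin{equation}\label{burn}
m\ge Cd\log^2(em)\log(e/\eps),
\end{equation}
then Algorithm~\ref{sgd} respects both budgets and has mean squared error at most $C\rho$, so that
\[
\mathcal R\asymp\eps+\Lambda^{2/\beta}\eps^{1-1/\beta}.
\]
For the Gaussian class $\mathcal F(3,0)$, the condition $m\ge Cd^2$ alone gives $\mathcal R\asymp V/m$, with constants that also depend on $d$.
\end{theorem}

The dependence on $\eps$, and the passage from Theorems~\ref{upper} and \ref{lower} to Theorem~\ref{main}, follow the steady-beam theory \cite{pt,shamir,acpt,zhang}. The new content is that the amplitude, the noise, the settling time and the number of pulses enter only through $V$.

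\section{Lens Alignment on a Fluctuating Beamline}\label{crl}
We now evaluate $V$, beginning with a source about which only upper and lower limits are known.

\begin{corollary}[Arbitrary Amplitudes]\label{rough}
Let $\omega\equiv2^rB$ and $b'=\max\{b,\sigma^2\}$. Then $V\asymp\log^{-3}(eD/b')$. In particular, for the Gaussian class with $d=4$, every $m\ge C$ and every $n\ge mb'$,
\[
\mathcal R\asymp\frac1{m\log^3\big(en/(mb')\big)}.
\]
\end{corollary}

The error tends to zero as $n\to\infty$ with $m$ fixed. No smoothness or stationarity of the source is needed. For a smooth source the logarithm disappears and three effects compete.

\begin{corollary}[Smooth Amplitudes]\label{smooth}
Let $\omega(s)=\min\{(s/s_0)^\gamma,2^rB\}$, where $0<\gamma\le r$ and $D\le s_0$. With constants that also depend on $\gamma$,
\[
V\asymp\frac{\sigma^2}{D}+\Big(\frac{\sigma^2}{s_0}\Big)^{2\gamma/(2\gamma+1)}+\Big(\frac b{s_0}\Big)^{2\gamma}.
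\]
\end{corollary}

The terms are the noise over one stay at a position, the balance between noise and drift near a move, and the drift during settling. Four bounded derivatives, as in \cite{source}, correspond to $\gamma=r=4$. Finally, suppose that only beam time is scarce.

\begin{corollary}[Unrestricted Moves]\label{free}
Let $\omega$ be any modulus and $n\ge b'=\max\{b,\sigma^2\}$. Suppose that \eqref{burn} holds for $m=\lfloor n/b'\rfloor$. With no limit on the number of moves, the minimax error is of order $\eps+\Lambda^{2/\beta}\eps^{1-1/\beta}$, where now
\[
\eps=\min\Big\{1,\ \frac{d^2\big(\sigma^2+b\,\omega(b)^2\big)}{n}\Big\}.
\]
\end{corollary}

In this regime, a fluctuating source costs only a constant factor in beam time exactly when $b\,\omega(b)^2=O(\sigma^2)$. Only its roughness over one settling time matters.

\section{Conclusions}\label{conclusions}
We identified, up to constants, the information carried by a motor move in the model \eqref{model}, and derived the minimax alignment error from it. The same formula covers amplitudes that range from merely bounded to smooth of any fixed order.

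The results have limits. The transmission must be bounded below on the search region, so a rough initial alignment is assumed. The noise variance and the modulus must be known. Pointing jitter, which is simulated in \cite{source}, is not covered. For smooth transmissions in general, we do not determine the error when \eqref{burn} fails. Our constants are large, and we have not tested the stencil on beamline data.

\appendix
\section{Accuracy Estimates}\label{proofs}
Below, ``polynomial'' means a polynomial of degree less than $r$.

\subsection{The Upper Bound}
\begin{lemma}[Error Estimate of the Peak Difference]\label{core}
The map $\Psi$ has the following properties.
\begin{enumerate}
\item[(i)] Adding $y$ to the entries before $\tau$ and $y'$ to those after it adds $y'-y$ to $\Psi$.
\item[(ii)] $\Psi(0)=0$ and $|\Psi(z)-\Psi(z')|\le C\max_i|z_i-z_i'|$, with $C$ depending only on $r$.
\item[(iii)] Suppose $|z_i-g_i|\le\eta|Z_i|$ for all $i$, where $g$ is deterministic and the $Z_i$ are standard normal. Let $\tau$ be uniform and independent of $(z,Z)$. For each $q\in\mathcal Q$, suppose that $\Omega_q\ge\eta q$, and that $g$ is within $\Omega_q$ of a polynomial on every interval of at most $2\cdot5^q$ indices. Then, for a suitable $\lambda=\lambda(r)$,
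\[
E[\Psi(z)^2]\le\frac CH,\qquad\text{where}\quad H=\sum_la_l^{-2}=\frac12\sum_{q\in\mathcal Q}\frac{q^3}{\Omega_q^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $p_q$ is fitted on one side of $\tau$. It therefore changes by a constant, which cancels in $A_l$. The change in $A_l$ is $2y'-y-y'$ if $\chi_l=1$, and $2y-y-y'$ if $\chi_l=-1$. So every $Y_l$ appearing in $S$, including $Y_0$, increases by $y'-y$.

(ii) The interpolation nodes are separated by a fixed fraction of the interval on which each polynomial is evaluated. By Lagrange's formula, each $Y_l$ is $C$-Lipschitz in $z$. The zero of $S$ is nondecreasing in each $Y_l$ and commutes with a common shift of them. Hence it is $1$-Lipschitz in $(Y_l)$ for the maximum norm.

(iii) Let $a=\min_la_l=\Omega_{q^*}/q^*$ and $\nu=Ha^2$. Then $\nu\ge q^*/2\ge1$, and
\begin{equation}\label{anchor}
a\le\Omega_{2r}\le q^*a\le2\nu a .
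\end{equation}
Extend $I_q$ by $r$ indices on the left and one on the right to obtain $I_q^+$. Let $\Gamma\ge0$ be the least number such that $|Z_i|\le2q+\Gamma$ for all $q\in\mathcal Q$ and $i\in I_q^+$. A union bound gives $P(\Gamma>y)\le Ce^{-y^2/2}$. On $I_q^+$ the sequence $z$ is within $3(q+\Gamma)\Omega_q/q$ of a polynomial. Interpolation reproduces polynomials, so for some $C'=C'(r)\ge1$,
\begin{equation}\label{resid}
\max_{I_q}|z-p_q|\le C'(q+\Gamma)\frac{\Omega_q}q,\qquad |Y_0|\le C'(1+\Gamma)\Omega_{2r}.
\end{equation}

\emph{The value $S(0)$.} Condition on $(z,Z)$ and reveal $I_{k-1},I_{k-2},\dots$ in order. Given $I_l$, the five peaks $U_{l,i}$ are known, because $p_q$ is determined by $I_{q-1}\supseteq I_l$. The next interval $I_{l-1}$ is a uniform fifth of $I_l$. The terms $\chi_l[A_l]_{3\lambda a_l}/a_l^2$ of $S(0)$ are therefore martingale differences bounded by $3\lambda/a_l$. Azuma's inequality, \eqref{resid} and $1/\Omega_{2r}\le\sqrt H$ give
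\begin{equation}\label{score}
E\big[|S(0)|^{24}\big]\le CH^{12}.
\end{equation}

\emph{The slope of $S$.} Give level $l$ the weight $a_l^{-2}$. Call it \emph{calm} if all five peaks are within $\lambda a_l$ of the largest. Call it \emph{useful} if it is calm and $\chi_l\ne0$. Call it \emph{steep} if
\[
\max_{I_l}(z-p_q)-\max_{I_{l-1}}(z-p_q)>\lambda a_l .
\]
Given $I_l$, a calm level is useful with probability $2/5$, and any other level is steep with probability at least $1/5$. Also $\sum_la_l^{-4}\le H^2/\nu$. By Azuma's inequality, the useful and steep levels together have weight at least $H/10$, except with probability $e^{-c\nu}$.

For fixed $q$, the differences in the last display are nonnegative and telescope. By \eqref{resid}, at most $2C'(q+\Gamma)/\lambda$ of the levels $q/2\le l<q$ are steep. Suppose $\Gamma^2\le\nu$. Treating $q>\Gamma$ and $q\le\Gamma$ separately, the steep levels have total weight at most
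\[
\frac{2C'}\lambda\sum_q(q+\Gamma)\frac{q^2}{\Omega_q^2}
\le\frac{2C'}\lambda\Big(4H+\frac{\Gamma^2}{a^2}\Big)\le\frac{10C'H}\lambda .
\]
Take $\lambda=200C'$. Then the useful levels have weight at least $H/20$, except with probability $Ce^{-c\nu}$.

\emph{The zero of $S$.} Consider the event that the useful levels have weight at least $H/20$ and $|S(0)|\le Ha/20$. Since $Ha=\sqrt{\nu H}$, \eqref{score} shows that it fails with probability at most $C\nu^{-12}$.

A useful level has $|Y_l|\le2\lambda a_l$, so its term is not clipped for $|y|\le a$. On the event, $S$ therefore has slope at most $-H/20$ on $[-a,a]$, which gives $|\Psi|\le20|S(0)|/H$. Off the event, the first term of $S$ and \eqref{anchor} still give $|\Psi|\le\Omega_{2r}^2|S(0)|\le4\nu^3|S(0)|/H$. By \eqref{score} and the Cauchy--Schwarz inequality,
\[
E[\Psi^2]\le\frac CH+\frac{C\nu^6}{H}\,(\nu^{-12})^{1/2}\le\frac CH.\qedhere
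\]
\end{proof}

The next lemma shows that block averaging preserves the regularity of the amplitude.

\begin{lemma}\label{blocks}
Let $T\in\mathcal A(\omega)$ and let $w\ge1$ be an integer. On every interval of length $s>0$, the function $t\mapsto\log\big(w^{-1}\sum_{i=1}^wT(t+i)\big)$ is within $C\omega(s)$ of a polynomial.
\end{lemma}

\begin{proof}
We use two classical facts \cite{dl}. First, by the equivalence of the modulus of smoothness and the $K$-functional, there is $g\in\mathcal C^r(\mathbb R)$ with $|\log T-g|\le C\omega(s)$ and $|g^{(r)}|\le C\omega(s)s^{-r}$. In particular $|g|\le C$. Second, the Landau--Kolmogorov inequality $\|g^{(i)}\|_\infty\le C\|g\|_\infty^{1-i/r}\|g^{(r)}\|_\infty^{i/r}$ gives
\[
|g^{(i)}|\le C\big(\omega(s)s^{-r}\big)^{i/r}\qquad(0\le i\le r).
\]
By the chain rule, bounds of this form persist when we exponentiate, average translates, and take the logarithm. Taylor's theorem now proves the claim with $e^g$ in place of $T$. Replacing $e^g$ by $T$ changes the logarithm of the average by at most $C\omega(s)$.
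\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
A stencil uses at most two moves and $(5^k+r+2)w\le CD$ pulses. There are at most $CK$ stencils.

\emph{The parameters.} Since $\omega$ is bounded, $F_i\ge ck_i^3$ for all $i$. If $j<J$, comparing $j$ with $j+1$ in Definition~\ref{defV} gives $\frac45\sigma^2/w_j\le1/F_{j+1}\le Ck_j^{-3}$. If $j=J$, then $k_j=1$ and $\sigma^2/w_j\le5\sigma^2/D\le5$. In both cases, with $C$ independent of $C_0$,
\begin{equation}\label{small}
\eta^2k^3\le C/C_0,\qquad\eta^2\le CV.
\end{equation}

Put $X_q=q^2/\omega(w_{j+q-1})^2$ and $X=\sum_{q\in\mathcal Q}qX_q$. The terms of $F_j$ with $q\le l<2q$ sum to at most $4qX_q$. Those with $l<2r$ sum to at most $CX_{2r}$, because $\omega(5s)\le5^r\omega(s)$. As $k_j<2k$, we obtain $F_j\le CX$. Hence
\begin{equation}\label{HV}
H\ge c\sum_q\frac{qX_q}{1+\eta^2X_q}\ge\frac{cX}{1+\eta^2X},
\qquad\text{so}\qquad
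\frac1H\le C\Big(\frac1{F_j}+\eta^2\Big)\le CV.
\end{equation}

\emph{One stencil.} Let $h=v^*-v$, so that $|h|\le4B+1$. Let $e^{g_i}$ be $\sqrt{f(\bx)f(\bx')}$ times the average amplitude in block $i$. After rescaling and adding noise, the block averages are
\[
e^{g_i\mp\chi h/2}+\eta Z_i,
\]
with the minus sign before $\tau$. The $Z_i$ are i.i.d.\ standard normal, independent of $\chi$, $\tau$ and the past. (We supply a dummy variable for $i=\tau$, and for every $i$ if $\eta=0$.) For $|y|\le2B+\frac12$ define
\[
z_i(y)=\log\max\{e^{g_i+y}+\eta Z_i,\ c_0\}-y .
\]
Here $e^{g_i+y}\ge2c_0$. It follows that $|z_i(y)-g_i|\le\eta|Z_i|/c_0$, and also that $z_i$ is Lipschitz with constant $\eta|Z_i|/c_0$. Indeed, above the floor its derivative is $-\eta Z_i/(e^{g_i+y}+\eta Z_i)$. At the floor its derivative is $-1$, and there $\eta|Z_i|\ge c_0$.

Let $\mathcal E(y)$ be $\Psi$ applied to the sequence equal to $z_i(-y/2)$ before $\tau$ and $z_i(y/2)$ after it. This random function is independent of $\chi$ and of the past. By Lemma~\ref{core}(i), the stencil returns
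\[
v^*+\chi\,\mathcal E(\chi h).
\]
The sequence $z_i(0)$ is independent of $\tau$. For large $C_1$, Lemma~\ref{blocks} shows that it meets the hypotheses of Lemma~\ref{core}(iii), with $\eta/c_0$ in place of $\eta$. So \eqref{HV} gives $E[\mathcal E(0)^2]\le CV$. If $\sigma=0$, then $\mathcal E$ does not depend on its argument, and the last assertion of the theorem follows.

By Lemma~\ref{core}(ii), $\mathcal E$ has Lipschitz constant $L=C\eta\max_i|Z_i|$, with $C$ independent of $C_0$ and $C_1$, and $|\mathcal E|\le C(1+L)$. The maximum has sub-Gaussian norm at most $C\sqrt k$. Write $\bar L^2=E[L^2]\le C\eta^2k$. By \eqref{small} we can choose $C_0$ so that
\[
\bar L\le\tfrac14,\qquad\bar L^4\le CV,
\]
and each $\mathcal E(y)$ has sub-Gaussian norm at most $C$.

\emph{Mean squared error.} A round of size $N$ maps $h$ to $\Pi\Phi(h)$. Here $\Phi(h)$ is the average of $N$ independent terms $-\chi\mathcal E(\chi h)$, and $\Pi$ is the projection onto $[v^*-2B-1,v^*+2B+1]$. This interval contains $[-1,1]$. Reversing all the signs $\chi$ shows that $\Phi(-h)$ has the law of $-\Phi(h)$. The terms of $\Phi(0)$ have mean zero, so
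\begin{equation}\label{contract}
E\big[(\Phi(h)-\Phi(h'))^2\big]\le\bar L^2(h-h')^2,\qquad
E[\Phi(h)^2]\le2\bar L^2h^2+\frac{CV}N .
\end{equation}
Let $h_0$ be the error after the two initial rounds, and let $h_i=\Pi\Phi_i(h_{i-1})$ be the later errors. Then $E[h_0^2]\le C\bar L^4+CV\le CV$, and
\[
E[h_p^2]\le CV8^{-p}+\sum_{i=1}^p8^{i-p}\frac{CV}{N_i}\le\frac{CV}K .
\]

\emph{Bias.} For the analysis only, use the same random maps to define $h_0^*=0$ and $h_i^*=[\Phi_i(h_{i-1}^*)]_1$. By induction each $h_i^*$ has a symmetric law, so $E[h_p^*]=0$. By \eqref{contract}, $E[\Phi_i(h_{i-1}^*)^2]\le CV$.

For $|h|\le1$ we have $|E[\Phi_i(h)]|\le\frac14$. Hoeffding's inequality for sub-Gaussian variables then gives $P(|\Phi_i(h)|>1)\le2e^{-cp}$. The maps $\Pi$ and $[\,\cdot\,]_1$ agree on $[-1,1]$, and differ by at most $|y|$ at any other $y$. Therefore
\[
E|h_i-h_i^*|\le\tfrac14E|h_{i-1}-h_{i-1}^*|+C\sqrt V e^{-cp}.
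\]
Since $E|h_0|\le C\sqrt V$, we conclude that $|E[h_p]|\le C\sqrt Ve^{-cp}$.
\end{proof}

\subsection{The Lower Bound}
We first divide the permitted oscillation among the time scales. In this subsection $j$ is not yet fixed, and $k=k_j$.

\begin{lemma}\label{alloc}
For $0\le j\le J$ there are positive numbers $a_1,a_2,\dots$ with $a_l=2^{k-l}a_k$ for $l>k$, such that
\[
\sum_{l\le k}a_l^{-2}\le16F_j,\qquad\sum_la_l\le C,\qquad
\Sigma(s):=\sum_la_l\min\Big\{1,\Big(\frac s{w_{j+l-1}}\Big)^r\Big\}\le C\omega(s)\quad(s>0).
\]
\end{lemma}

\begin{proof}
For $l\le k$, put $\omega_l=\omega(w_{j+l-1})$, $\bar a_l=\min_{l\le i\le k}\omega_i/i$ and $a_l=\min\{\bar a_l,2^l\bar a_1\}$. Monotonicity gives $i^2/\omega_i^2\le4\sum_{i/2<p\le i}p/\omega_p^2$. Hence $\bar a_l^{-2}\le4\sum_{l/2<p\le k}p/\omega_p^2$, and summing over $l$ gives $\sum_l\bar a_l^{-2}\le8F_j$. Since $a_l^{-2}\le\bar a_l^{-2}+4^{-l}\bar a_1^{-2}$, the first claim follows. Also $\sum_{l\le p}a_l\le\omega_p$ for $p\le k$, so $\sum_la_l\le2\omega_k$. This proves the second claim, and the third for $s\ge w_J$.

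Next let $s=w_{j+p-1}$ with $p\le k$. The terms of $\Sigma(s)$ fall into four groups.
\begin{itemize}
\item Those with $l\le p$ sum to at most $\omega_p$.
\item For $p<l\le\min\{3p,k\}$, each is at most $5^{r(p-l)}\omega_l/l\le\omega_p/p$.
\item For $3p<l\le k$, each is at most $2^l5^{p-l}\omega_1$, and these sum to at most $\omega_1$.
\item Those with $l>k$ sum to at most $5^{r(p-k)}a_k\le\omega_p$.
\end{itemize}
Thus $\Sigma(s)\le5\omega(s)$ at these nodes. Between nodes, use $\Sigma(5s)\le5^r\Sigma(s)$ and monotonicity. For $s<w_j$ we have $\Sigma(s)=(s/w_j)^r\Sigma(w_j)\le5\omega(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $\sigma>0$, because a strategy could otherwise be reproduced from the enlarged data below; this case is treated at the end. We bound an average risk, so we may condition on the private randomness and take the strategy to be deterministic.

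\emph{A random amplitude.} Let $M$ be the cardinal B-spline of degree $r$. We use the following standard properties \cite{dl}. It is continuous and nonnegative, it vanishes outside $(0,r+1)$, and its integer translates sum to one. A combination of these translates with coefficients in $[-1,1]$ has $r$th differences of step $s$ at most $2^r\min\{1,s^r\}$. Finally,
\[
M(t/5)=\sum_{i=0}^{4(r+1)}\pi_iM(t-i),\qquad\text{where}\quad
\sum_i\pi_iy^i=5^{-r}(1+y+\dots+y^4)^{r+1}.
\]
In particular $\pi_i\ge0$, and the $\pi_i$ sum to one on each residue class modulo $5$.

Fix $0\le j\le J$. Let $l_*\ge k$ be the least $l\ge1$ with $w_{j+l-1}\ge n$. For $1\le l\le l_*$ put
\[
s_l=\frac{w_{j+l-1}}{r+1},\qquad M_{l,i}(t)=M(t/s_l-i),\qquad t_{l,i}=\lfloor is_l\rfloor+1 .
\]
Thus $M_{l,i}$ vanishes at all integers before $t_{l,i}$. Keep only the pairs $(l,i)$ for which $M_{l,i}$ is nonzero somewhere on $\{1,\dots,n\}$. Let the $\xi_{l,i}$ be independent with density $\varphi(y)=\cos^2(\pi y/2)$ on $[-1,1]$. This density is $\mathcal C^1$ on $\mathbb R$ and has Fisher information $\pi^2$. By Lemma~\ref{alloc}, for a small constant $c_1$, every realization of
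\[
\log T=\sum_{l,i}c_1a_l\xi_{l,i}M_{l,i}
\]
gives $T\in\mathcal A(\omega)$. It is drawn independently of $\theta$ and of the strategy.

\emph{A causal decomposition of the signal.} Write $u_t=\log f_\theta(\bx_t)$. On $\{1,\dots,n\}$ define $P_l=\sum_iu_{t_{l,i}}M_{l,i}$ for $l\le l_*$, and $P_{l_*+1}=0$. The refinement relation gives $P_l-P_{l+1}=\sum_ic_{l,i}M_{l,i}$, where
\[
c_{l,i}=u_{t_{l,i}}-\sum_{i'}\pi_{i-5i'}\,u_{t_{l,5i'}}\quad(l<l_*),\qquad c_{l_*,i}=u_{t_{l_*,i}} .
\]
Each $c_{l,i}$ depends only on positions up to time $t_{l,i}$. With the positions held fixed, $\|\nabla_\theta c_{l,i}\|\le2\kappa$. We need three counts.
\begin{enumerate}
\item[(a)] For $l<k$, the coefficient $c_{l,i}$ vanishes identically in $\theta$ unless some move time $t$ satisfies $t-1\le is_l<t-1+4(r+1)s_l$. So at most $4(r+1)m$ coefficients of this level are nonzero.
\item[(b)] For $l\ge k$, the level has at most $Cn/w_{j+l-1}\le Cm5^{k-l}$ coefficients in all.
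\item[(c)] $P_1(t)$ is a convex combination of the $u_{t'}$ with $t-w_j<t'\le t$. So $u_t-P_1(t)$ vanishes identically except at $mw_j$ times or fewer. If $j=0$, it vanishes at every pulse that is not lost.
\end{enumerate}

\emph{The information bound.} Enlarge the data by the variables $\zeta_{l,i}=c_1a_l\xi_{l,i}+c_{l,i}$. List $\zeta_{l,i}$ at time $\max\{1,t_{l,i}\}$, after the position is chosen and before the reading. At that moment $\xi_{l,i}$ has affected nothing listed earlier. So the conditional law of $\zeta_{l,i}$ is a scaled copy of $\varphi$ centered at $c_{l,i}$. By telescoping, a reading is
\begin{equation}\label{genie}
G_t=\exp\Big(\sum_{l,i}\zeta_{l,i}M_{l,i}(t)+u_t-P_1(t)\Big)+\varsigma_t ,
\end{equation}
and the sum involves only variables already listed. The exponential equals $T(t)f_\theta(\bx_t)\le e^{2B}$. Represent lost pulses by independent noise.

The joint density $q_\theta$ of the enlarged data is the product of these conditional densities, and is $\mathcal C^1$ in $\theta$. The conditional scores have mean zero, so their second moments add. By (a)--(c) and Lemma~\ref{alloc},
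\begin{align}
E\big[\|\nabla_\theta\log q_\theta\|^2\big]
&\le C\kappa^2m\Big(\sum_{l<k}a_l^{-2}+a_k^{-2}\sum_{l\ge k}(4/5)^{l-k}+\mathbf 1_{\{j\ge1\}}\frac{w_j}{\sigma^2}\Big)\nonumber\\
&\le C\kappa^2m\Big(F_j+\mathbf 1_{\{j\ge1\}}\frac{w_j}{\sigma^2}\Big).\label{info}
\end{align}

We now choose $j$. If $w_J/\sigma^2\le F_J$, then $V\le2\sigma^2/w_J$. In that case use $T\equiv1$ instead, for which the information is at most $C\kappa^2n/\sigma^2\le C\kappa^2m/V$. Otherwise let $j$ be the least index with $w_j/\sigma^2>F_j$. Then $V\le2/F_j$. If $j\ge1$, minimality also gives $V\le2\sigma^2/w_{j-1}=10\sigma^2/w_j$. In every case the information is at most $C\kappa^2m/V$.

If $\sigma=0$, take $j=0$. By (c) and \eqref{genie}, the readings are functions of the $\zeta_{l,i}$ that do not involve $\theta$. So we let $q_\theta$ be the density of the $\zeta_{l,i}$ alone. Then \eqref{info} holds without its last term, and $F_0\le1/V$ gives the same bound.

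\emph{The risk.} We finish with the van Trees argument \cite{gl}. Give $\theta$ the product prior $\varpi$ whose factors are $\varphi$ scaled to $[-R/\sqrt p,R/\sqrt p]$. Then $E[\|\nabla\log\varpi\|^2]=\pi^2p^2/R^2$. We may project $\hat\theta$ onto the cube. Integration by parts in $\theta$ gives $E[(\hat\theta-\theta)\cdot\nabla_\theta\log(\varpi q_\theta)]=p$. By the Cauchy--Schwarz inequality,
\[
E\big[\|\hat\theta-\theta\|^2\big]\ge\frac{p^2}{2\pi^2p^2/R^2+C\kappa^2m/V}.
\]
The left side is an average over $\theta$ and over $T\in\mathcal A(\omega)$, which proves the theorem.
\end{proof}

\subsection{The Alignment Error}
\begin{proof}[Proof of Theorem \ref{main}]
From \eqref{rate}, $\Lambda^2\delta^{2\beta-2}\le\eps/\delta^2\le\rho\le2\eps/\delta^2$. The first inequality is an equality if $\delta<1$.

\emph{Lower bound.} If $\delta=1$, take $\phi_\theta(\bx)=\frac12\|\bx\|^2-\theta\cdot\bx$, whose minimizer is $\theta$. Theorem~\ref{lower} with $p=d$, $R=\frac12$ and $\kappa=2$ gives $\mathcal R\ge c\eps$.

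If $\delta<1$, fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to one on $[0,\frac12]$ and zero on $[1,\infty)$. Take
\[
\phi_\theta(\bx)=\tfrac12\|\bx\|^2-(\theta\cdot\bx)\,\psi(\|\bx\|^2/\delta^2),\qquad\|\theta\|\le R=c\Lambda\delta^{\beta-1}.
\]
By the chain rule, the $i$th derivative of the second term has norm at most $CR\delta^{1-i}$ for $i\le\beta$, with $C$ independent of $d$. For small $c$, therefore, $e^{-\phi_\theta}\in\mathcal F(\beta,\Lambda)$ and $R\le\delta/2$. The minimizer is again $\theta$. Theorem~\ref{lower} with $\kappa=\delta$ gives $\mathcal R\ge c\eps/\delta^2$.

\emph{Upper bound.} By Theorem~\ref{upper}, the budgets are met if the constant in $N$ is small. The error bound is trivial if $\eps=1$, so let $\eps=d^2V/m$. Choose the constant in $K$ so that the bias in Theorem~\ref{upper} is at most $C\sqrt{V/m}$. Condition \eqref{burn} ensures $N\ge i_0\log(e/\eps)\ge d$.

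Condition on the history up to an iterate $\bx$. For $\|\be\|\le1$ write
\[
\sum_p\mu_p\frac{\phi(\bx+\delta y_p\be)-\phi(\bx-\delta y_p\be)}{2\delta y_p}=\nabla\phi(\bx)\cdot\be+Q(\be).
\]
The gradient of the left side in $\be$ is $\frac12\sum_p\mu_p\big(\nabla\phi(\bx+\delta y_p\be)+\nabla\phi(\bx-\delta y_p\be)\big)$. Taylor's theorem and the choice of the $\mu_p$ give $\|\nabla Q\|\le C\Lambda\delta^{\beta-1}$. The function $Q$ is odd. The Poincar\'e inequality on the sphere, $\operatorname{Var}Q\le E[\|\nabla Q\|^2]/(d-1)$, therefore gives $E[Q(\be)^2]\le C\rho/d$. For $d=1$ this follows from $Q(0)=0$.

Thus $\bg_i=d\,(\nabla\phi(\bx)\cdot\be+Q(\be)+W)\,\be$, where Theorem~\ref{upper} gives
\[
\big|E[W\mid\be]\big|^2\le\frac{CV}{m\delta^2},\qquad E[W^2]\le\frac{CV}{K\delta^2}.
\]
We have $E[\be\be^T]=I/d$, and so $\|E[d\,Y\be]\|^2\le d\,E[Y^2]$ for any scalar $Y$. Consequently
\[
\|E[\bg_i]-\nabla\phi(\bx)\|^2\le C\rho,\qquad
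E\big[\|\bg_i\|^2\big]\le C\big(d\|\bx-\bx^*\|^2+N\rho\big).
\]

Let $R_i=E[\|\bx^{(i)}-\bx^*\|^2]$. Projection does not increase the distance to $\bx^*$, and $\nabla\phi(\bx)\cdot(\bx-\bx^*)\ge\frac12\|\bx-\bx^*\|^2$. With Young's inequality for the bias,
\[
R_{i+1}\le\big(1-\tfrac34\alpha_i+Cd\alpha_i^2\big)R_i+C\rho(\alpha_i+N\alpha_i^2)
\le\big(1-\tfrac12\alpha_i\big)R_i+C\rho N\alpha_i^2 .
\]
The last step holds because $i_0/d$ is a large constant and $N\alpha_i\ge2$. The first $N$ steps give $R_N\le e^{-2N/i_0}+C\rho N/i_0\le C\rho N/i_0$. For $i\ge N$, induction gives $R_i\le C\rho N/(i_0+i-N)$. Hence $R_{2N}\le C\rho$.

\emph{Gaussian transmissions.} Here $\phi$ is quadratic. Up to an additive constant, its coefficients are linear functions of the differences $\phi(\bx)-\phi(\mathbf 0)$ at $\binom{d+2}2-1$ fixed points. Estimate each difference by Theorem~\ref{upper} with $K=\lfloor cm/d^2\rfloor\ge1$. Let $\hat\phi$ be the fitted quadratic, and let $\hat\bx$ minimize it on $\mathcal B_1$. Then $W=\max_{\mathcal B_1}\|\nabla\hat\phi-\nabla\phi\|$ satisfies $E[W^2]\le C_dV/m$, and
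\[
\tfrac14\|\hat\bx-\bx^*\|^2\le\phi(\hat\bx)-\phi(\bx^*)\le W\|\hat\bx-\bx^*\| .
\]
This proves the upper bound. Since $V\le5\sigma^2/D+\omega(D)^2\le C$, we have $\eps=d^2V/m$ for $m\ge Cd^2$, so the lower bound matches.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rough}]
Here $F_j\asymp k_j^3$. Put $k'=\log(eD/b')\ge1$. An index with $w_j\asymp\sqrt{Db'}$ has $k_j\asymp k'$ and $\sigma^2/w_j\le C\sqrt{b'/D}\le Ck'^{-3}$. Conversely, for every $j$, either $w_j<\sigma^2$ and $\sigma^2/w_j>1$, or $w_j\ge b'$ and $k_j\le Ck'$. Thus $V\asymp k'^{-3}$, and Theorem~\ref{main} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{smooth}]
The series $\sum_ll^25^{-2\gamma(l-1)}$ converges, so $1/F_j\asymp(w_j/s_0)^{2\gamma}$. Hence $V$ is comparable to the minimum of $\sigma^2/w+(w/s_0)^{2\gamma}$ over $b\le w\le D$. Each of the three stated terms is a lower bound for this minimum. For the upper bound, take $w$ to be the point of $[b,D]$ nearest to $(\sigma^2s_0^{2\gamma})^{1/(2\gamma+1)}$.
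\end{proof}

\begin{proof}[Proof of Corollary \ref{free}]
For the upper bound take $m=\lfloor n/b'\rfloor$, so that $b'\le D<2b'$. Then
\[
\frac Vm=\frac{DV}n\le\frac{5\sigma^2+D\omega(D)^2}n\le\frac{C(\sigma^2+b\,\omega(b)^2)}n .
\]

For the lower bound, note that no information arrives between successive readings. Given its private randomness, a strategy therefore knows where and when its next reading will be taken, and may go there directly. Each remaining move is followed by at least $b$ pulses at the new position. So any strategy can be reproduced with $m=\lfloor n/b\rfloor$ moves. For this budget $J=0$ and $V=\sigma^2/b+\omega(b)^2$, so $V/m\ge(\sigma^2+b\,\omega(b)^2)/n$. The lower bound of Theorem~\ref{main} applies, since it rests only on Theorem~\ref{lower} and hence only on $D\ge b$.
\end{proof}

\end{document}
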